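# A Sample-Size Staircase for Sample-Wise Ising Training of Fixed-Width Quantized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposed Lower-Bound Optimization (DLBO) bounds the training loss of a quantized network by giving each sample its own copy of the parameters. The copies must agree on moments up to order $r$, which also sets the locality of the Ising Hamiltonian. The bound is known to be exact at full order. We determine what the lower orders achieve on high-dimensional random data.

For one neuron with a large odd number $d$ of binary weights, the 0–1 loss, and $N\ge d^3$ uniformly random binary samples, we find the gap up to absolute constants at every order $r<d$. With high probability no such order is exact. For polynomial $N$ in this range, the gap vanishes if and only if $r\ge d^{1/2-o(1)}$.

For $r=d^{o(1)}$ and $N=d^{\gamma+o(1)}$, where $\gamma>1$ is not an even integer, we find the exact limit. The optimum tends to $1/2$, while DLBO follows the staircase $0,\frac16,\frac7{30},\dots$, indexed by $\min\{\lfloor r/4\rfloor,\lfloor\gamma/2\rfloor\}$. One classical eigenvalue computation attains the same limit.

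We extend the staircase to quantized networks of fixed width and depth with bounded Lipschitz loss, uniform binary inputs, and labels that depend on finitely many block sums of the input. For unbounded $r=d^{o(1)}$ and non-integer $\gamma>1$, the limit is a Gaussian moment problem of degree $2\lfloor\gamma\rfloor$.

## 1 Introduction

Training a network with low-bit weights is a combinatorial problem, which makes it a natural target for Ising machines. A direct encoding, however, spends spins on every neuron for every sample. Li et al. [1] avoid this growth with DLBO. Each sample optimizes its own distribution over the $n$ parameter bits, and the distributions are coupled through their moments of degree at most $r$. Each hardware call then concerns a single sample.

The price is a relaxation gap. Order $r$ needs at most $r$-body interactions, and the bounds increase with $r$ until they reach the optimum at $r=n$ [1, Fact 2 and Proposition 2]. This leaves open how much each order gains, and whether full order is needed. The same hierarchy arises in integer programming, where its analyses concern packing and covering problems or specially constructed instances [2–4]. Supplementary Section S1 discusses this work and the sources of our techniques.

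We show that the number of samples limits the hierarchy as much as locality does. To see why, consider a neuron with $d$ inputs and a pre-activation normalized to be of order one. Aligning the weights with one sample raises its pre-activation to $\sqrt d$. A distribution over weights can do so for each of $N$ samples with probability $o(1/N)$, at negligible total cost. These rare events suffice to distort the $2m$-th moment when $N\ll d^m$, so consensus on that moment is ineffective. Higher orders can damp the rare events, but only above the scale $\sqrt d/r$.

Our contributions are the following.

- *A tight gap law at every order.* For a binary perceptron with $N\ge d^3$ random samples, Theorem 1 gives the gap up to absolute constants. Exactness requires full order. For polynomial $N$, the threshold for a vanishing gap is $d^{1/2-o(1)}$.

- *An explicit staircase, matched by a classical bound.* Theorem 2 gives the perceptron's limiting bound at orders $d^{o(1)}$ and polynomial sample sizes away from the steps. Its upper bounds hold for every binary dataset. In particular, DLBO tends to zero whenever $N\ll d^2/r^4$. Corollary 1 attains the staircase without an Ising oracle.

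- *A limit formula for fixed-width networks.* Theorem 3 covers arbitrary fixed depth, finite codebooks and bounded Lipschitz losses, with uniform binary inputs and labels determined in law by block sums. In this model, order $\sqrt d$ is asymptotically exact as soon as $N\gg d$.

## 2 Results

### 2.1 Framework overview

Let $\Omega\subseteq\{0,1\}^n$ be the set of valid parameter codes, and let $\ell_s:\Omega\to[0,1]$ be the loss on sample $s\in[N]$. The training optimum and the order-$r$ DLBO value are

$$
p^\star=\min_{\theta\in\Omega}\frac1N\sum_s\ell_s(\theta),\qquad
p_r=\min_{\mu_1,\dots,\mu_N}\frac1N\sum_s\mathbb E_{\mu_s}\ell_s. \tag{1}
$$

The second minimum is over probability distributions on $\Omega$ that agree on all monomials of degree at most $r$.

This is the program of [1, Section 2.5.2] for any exact local encoding. A point of a local hull there represents a distribution over feasible local assignments. Its cost and its consensus coordinates depend only on its marginal on $\theta$. Our upper bounds on $p_r$ therefore apply even with noiseless oracles and fully converged solvers.

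Throughout, $d$ is the input dimension, logarithms are natural, and

$$D:=\max\{1,d/r^2\}.$$

Limits are taken as $d\to\infty$, in probability for random quantities. We write $A\ll B$ for $A=o(B)$.

### 2.2 The relaxation gap at every order

The *binary perceptron* has odd dimension $d$, weights $w\in\{\pm1\}^d$, samples $(x_s,y_s)\in\{\pm1\}^d\times\{\pm1\}$, and losses

$$\ell_s(w)=\mathbf 1[y_s\,w\cdot x_s<0].$$

In the framework of [1], this is one hard-tanh neuron with loss $(1-y\hat y)/2$, and $n=d$. *Random data* means that all input coordinates and labels are independent and uniform.

**Theorem 1 (Gap law for the binary perceptron).** *For $1\le r<d$ and $N\ge2$, put*

$$
\kappa:=1+\min\left\{r,\ \frac{r^2}{d}+\frac{\log N}{\log\left(2+d\log N/r^2\right)}\right\}.
$$

*There are absolute constants $c,C,d_0>0$ such that:*

1. *Every dataset satisfies $p_r\le\frac12-c/\sqrt\kappa$.*
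2. *If $d\ge d_0$ and $N\ge d^3$, then on random data, with probability at least $1-2e^{-d}$,*

$$\frac c{\sqrt\kappa}\le p^\star-p_r\le\frac C{\sqrt\kappa}.$$

For $N=d^\gamma$ with fixed $\gamma\ge3$, this gives the following regimes.

| Order | Gap, up to absolute constants |
|---|---|
| $r=d^\beta$, with fixed $0<\beta<1/2$ | $\sqrt{(1-2\beta)/\gamma}$ |
| $r=\lceil\sqrt d\,\rceil$ | $\sqrt{\log\log N/\log N}$ |
| $\sqrt{d\log N}\le r<d$ | $\sqrt d/r$ |

The exactness order $n$ in [1] thus cannot be lowered by even one, already for a single neuron on typical data. For polynomial $N\ge d^3$, the gap vanishes precisely when $\liminf \log r/\log d\ge1/2$. Such orders have at least $2^{d^{1/2-o(1)}}$ consensus coordinates. The proof is in Supplementary Section S2.

### 2.3 The sample-size staircase

For integers $J\ge0$, define

$$
v_J:=\frac12\left(1-\frac{(2J)!!}{(2J+1)!!}\right),\qquad
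(v_0,v_1,v_2,v_3,\dots)=\left(0,\tfrac16,\tfrac7{30},\tfrac{19}{70},\dots\right).
$$

**Theorem 2 (Staircase for the binary perceptron).** *Let $N\le d^{O(1)}$, and fix $J\ge0$.*

1. *If $r\le4J+3$ or $N\ll D^{2J+2}$, then $p_r\le v_J+o(1)$, uniformly over all datasets.*
2. *If $J\ge1$, $r\ge4J$ and $N\gg dD^{2J-1}$, then $p_r\ge v_J-o(1)$ on random data.*

*In particular, let $r=d^{o(1)}$ and $N=d^{\gamma+o(1)}$, where $\gamma>1$ is not an even integer. On random data,*

$$
p^\star=\tfrac12-o(1),\qquad p_r=v_{\min\{\lfloor r/4\rfloor,\lfloor\gamma/2\rfloor\}}+o(1). \tag{2}
$$

Since $\frac12-v_J\sim\frac14\sqrt{\pi/J}$, a limiting gap of $\varepsilon$ at these orders requires a sample exponent $\gamma\ge(\pi/8-o(1))\varepsilon^{-2}$ as $\varepsilon\to0$. By comparison, $O(d/\varepsilon^2)$ samples suffice for generalization [1, Theorem 1].

Part 1 also applies to informative labels. Suppose the inputs are uniform and the labels come from a binary perceptron, flipped independently with probability $\eta<1/2$. If $d\ll N\ll d^2/r^4$, then $p^\star\to\eta$ by Hoeffding's inequality and a union bound, while $p_r\to0$.

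**Corollary 1 (A spectral bound attains the staircase).** *Fix $J\ge1$. Put*

$$\chi(u)=\Big(\prod_{i\in S}u_i\Big)_{|S|\le2J},\qquad \mathbf M=\frac1N\sum_s\chi(y_sx_s)\chi(y_sx_s)^\top.$$

*There are explicit numbers $C_J$ and $v_{J,d}\to v_J$ such that every perceptron dataset satisfies*

$$p^\star\ge v_{J,d}-C_J\|\mathbf M-\mathbf I\|_{\rm op}.$$

*On random data with $N\gg d^{2J}\log d$, the right side tends to $v_J$.*

In the regime of (2), exact Ising oracles of locality $d^{o(1)}$ therefore certify asymptotically no more than an eigenvalue computation of dimension at most $N$. Supplementary Section S3 proves both statements.

### 2.4 Fixed-width quantized networks

**Network model.** The first layer has $h$ neurons and a finite codebook $\mathcal C\subset\mathbb R$ with $|\mathcal C|\ge2$. Its pre-activation is

$$z=d^{-1/2}\sum_{i=1}^dx_iw_i\in\mathbb R^h,\qquad w_i\in\mathcal A:=\mathcal C^h.$$

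We call $w_i$ a *column*. The biases and all later layers form a parameter $\vartheta$ in a finite set $\Theta$. Each column has its own block of at most $B$ code bits, as does $\vartheta$. The loss $\ell(z,\vartheta,y)\in[0,1]$ is Lipschitz in $z$. None of $h,\mathcal C,\Theta,B,\ell$ depends on $d$.

**Data model.** Samples are independent, and $x$ is uniform on $\{\pm1\}^d$. Partition $[d]$ into a fixed number $t$ of sets $I_b$, with $|I_b|/d\to\alpha_b>0$, and put $\xi_b=d^{-1/2}\sum_{i\in I_b}x_i$. The label takes finitely many values and has a fixed conditional law

$$\Pr[y\mid x]=T(y\mid\xi),$$

which is continuous almost everywhere in $\xi$. This covers pure label noise. It also covers noisy fixed-width quantized teachers with convergent positive column frequencies, by grouping the inputs that have equal teacher columns.

**Limiting problem.** A *profile* $\pi=(\pi_1,\dots,\pi_t)$ is a tuple of distributions on $\mathcal A$, and $\Pi$ is the compact set of profiles. If $\pi_b$ has mean $\bar w_b$ and covariance $\Sigma_b$, define

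$$
\Gamma_{\pi,\xi}:=\mathcal N\Big(\sum_b\xi_b\bar w_b,\ \Sigma_\pi\Big),\qquad \Sigma_\pi:=\sum_b\alpha_b\Sigma_b.
$$

For $f:\mathbb R^h\to[0,1]$ and a Gaussian law $\Gamma$, let

$$
\Lambda_m(f;\Gamma):=\sup\Big\{\int P\,d\Gamma:\ P\text{ a polynomial},\ \deg P\le2m,\ P\le f\text{ on }\mathbb R^h\Big\},
$$

and let $\Lambda_\infty(f;\Gamma):=\int f\,d\Gamma$. For $1\le m\le\infty$, set

$$
V_m:=\inf_{\vartheta,\pi}\ \mathbb E_{\xi,y}\,\Lambda_m\big(\ell(\cdot,\vartheta,y);\Gamma_{\pi,\xi}\big).
$$

In this expectation the $\xi_b\sim\mathcal N(0,\alpha_b)$ are independent and $y\sim T(\cdot\mid\xi)$.

**Theorem 3 (Staircase for fixed-width networks).** *In this model, fix an integer $m\ge1$.*

1. *If $1\ll N\ll D^{m+1}$, then $p_r\le V_m+o(1)$.*
2. *If $r\to\infty$ and $N\gg dD^{m-1}$, then $p_r\ge V_m-o(1)$.*
3. *If $N\gg d$, then $p^\star\to V_\infty$.*
4. *We have $0\le V_\infty-V_m\le C/\sqrt m$, with $C$ depending only on the model. The first inequality is strict if, at some minimizer for $V_\infty$, the loss under $z\sim\Gamma_{\pi,\xi}$ is not almost surely a function of $(\xi,y)$.*

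Thus $p_r\to V_{\lfloor\gamma\rfloor}$ when $r\to\infty$, $r=d^{o(1)}$ and $N=d^{\gamma+o(1)}$ with non-integer $\gamma>1$. If instead $r\ge\sqrt d$ and $N\gg d$, part 2 holds for every $m$, and so $p^\star-p_r\to0$.

The strictness condition holds, for example, for one first-layer neuron with $\pm1$ weights and labels independent of the input, provided the loss is non-constant in $z$ for each $(\vartheta,y)$. All profiles then have the same risk, so the uniform profile is optimal. The proof of Theorem 3 is in Supplementary Section S4.

## 3 Methods

### 3.1 Dual certificates and polynomial estimates

The sample size enters our upper bounds through the size of an optimal certificate.

**Lemma 1 (Bounded certificates).** *We have*

$$
p_r=\max\Big\{\min_{\theta\in\Omega}\frac1N\sum_sq_s(\theta):\ \deg q_s\le r,\ \ q_s\le\ell_s\text{ on }\Omega\Big\}.
$$

*Every optimal family satisfies $1-N\le q_s\le1$ on $\Omega$.*

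**Proof.** Write (1) with nonnegative measures $\mu_s$ and a probability distribution $\nu$. Require each $\mu_s$ to agree with $\nu$ on all monomials of degree at most $r$, including the constant. The multipliers for sample $s$ form a polynomial $q_s/N$, and the Lagrangian is

$$\frac1N\sum_s\int(\ell_s-q_s)\,d\mu_s+\int\frac1N\sum_sq_s\,d\nu.$$

Linear programming duality gives the formula. Since $p_r\ge0$, an optimal family has $\sum_sq_s\ge0$ pointwise. Each term is at most $1$, so each is at least $1-N$. $\square$

We use the following classical inequality.

**Fact 1 (Bernstein's growth inequality [5, Chapter 4]).** *If a complex polynomial $F$ has degree at most $r$ and $|F|\le A$ on $[-1,1]$, then $|F(\zeta)|\le A\max_\pm|\zeta\pm\sqrt{\zeta^2-1}|^r$ for all $\zeta\in\mathbb C$.*

In particular, $|F(\zeta)|\le A(|\zeta|+\sqrt{1+|\zeta|^2})^r\le Ae^{r|\zeta|}$. Fact 1 and Cauchy's estimate at radius $j/r$ give

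$$
|F(u)|\le A\max\{1,2|u|\}^r\quad(u\in\mathbb R),\qquad
\big|[\zeta^j]F\big|\le A(er/j)^j\quad(j\ge1). \tag{3}
$$

For odd $j$, let $K_j(u)=(T_j(u)/(ju))^2$, where $T_j$ is the Chebyshev polynomial. This is an even polynomial of degree $2j-2$. On $[-1,1]$ we have $|T_j(u)|=|\sin(j\arcsin u)|$, and hence

$$
\begin{aligned}
&0\le K_j(u)\le\min\{1,(ju)^{-2}\}&&(|u|\le1),\\
&K_j(u)\ge\big(\sin(ju)/(ju)\big)^2\ge1-(ju)^2/3&&(|ju|\le1).
\end{aligned}\tag{4}
$$

The next two lemmas use the column notation of Section 2.4. The perceptron corresponds to $h=B=1$ and $\mathcal A=\{\pm1\}$. Fix $\rho\ge1$ that bounds both the diameter of $\mathcal A$ and the norms of its elements.

### 3.2 Collapse of the effective degree

A certificate bounded by $N$ is asymptotically no better than a polynomial of fixed degree in $z$. This holds even if the certificate has growing degree and is not a function of $z$.

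**Lemma 2 (Degree collapse).** *Let $f:\mathbb R^h\to[0,1]$ be continuous, or let $h=1$ and $f(z)=\mathbf 1[z<0]$. For each $d$, fix $x\in\{\pm1\}^d$. Let the columns be independent, each taking every value in $\mathcal A$ with probability at least a fixed $\eta>0$. Assume that the mean and covariance of $z$ converge to those of a Gaussian law $\Gamma$.*

*Let $q$ be a sum of functions of at most $r$ columns each, with $-N\le q\le f(z)$ and $N\le d^{O(1)}$. If $r\le2m+1$ or $N\ll D^{m+1}$, then*

$$\limsup_{d\to\infty}\mathbb Eq\le\Lambda_m(f;\Gamma).$$

**Proof.** Pass to a subsequence attaining the upper limit. Since $\Lambda_m\ge0$, we may assume $\mathbb Eq\ge0$. Then $g:=1-q$ satisfies $0\le g\le N+1$ and $\mathbb Eg\le1$.

Put $X_i=x_i(w_i-\mathbb Ew_i)/\sqrt d$, so that $|X_i|\le\rho/\sqrt d$ and $\bar z:=z-\mathbb Ez=\sum_iX_i$. The covariance $\Sigma$ of $\Gamma$ is positive definite, because $\eta>0$ and $\mathcal A$ affinely spans $\mathbb R^h$. Define

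$$G(\zeta):=\mathbb E\Big[g\prod_i(1+\zeta\cdot X_i)\Big],\qquad\zeta\in\mathbb C^h.$$

The factors are independent and have mean one. Hence $G$ is a polynomial of degree at most $r$.

*High-degree terms vanish.* For real $\zeta$ with $|\zeta|\le\sqrt d/\rho$, the product is a probability density, so $|G(\zeta)|\le N+1$. Apply (3) along real lines through the origin. The homogeneous part $G_j$ then satisfies

$$|G_j(\mathrm i\tau)|=|G_j(\tau)|\le(N+1)\left(\frac{e\rho r|\tau|}{j\sqrt d}\right)^j,\qquad\tau\in\mathbb R^h.$$

If $N\ll D^{m+1}$, the sum over $j\ge2m+2$ tends to zero uniformly on bounded sets. If $r\le2m+1$, it is identically zero.

Also $|G(\mathrm i\tau)|\le e^{\rho^2|\tau|^2/2}\,\mathbb Eg$. The part of $G$ of degree at most $2m+1$ therefore has bounded coefficients. Along a further subsequence, $G(\mathrm i\tau)\to U(\mathrm i\tau)$ for a real polynomial $U$ of degree at most $2m+1$.

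*The limit has a polynomial density.* For fixed real $\tau$,

$$
\prod_i(1+\mathrm i\tau\cdot X_i)=\exp\Big(\mathrm i\tau\cdot\bar z+\tfrac12\sum_i(\tau\cdot X_i)^2+O(d^{-1/2})\Big).
$$

The sum of squares is bounded, and its mean tends to $\tau^\top\Sigma\tau$. By Hoeffding's inequality, it deviates from its mean by more than $d^{-1/4}$ with probability $e^{-\Omega(\sqrt d)}$. This probability remains negligible after multiplication by $N+1$. Thus

$$\mathbb E[g\,e^{\mathrm i\tau\cdot\bar z}]\longrightarrow U(\mathrm i\tau)\,e^{-\tau^\top\Sigma\tau/2}.$$

The right side is the Fourier transform of $U(-\nabla)\varphi_\Sigma$, where $\varphi_\Sigma$ is the density of $\mathcal N(0,\Sigma)$. This function is $\varphi_\Sigma$ times a polynomial of degree at most $2m+1$.

Apply Lévy's continuity theorem to the finite positive measures $\mathbb E[g\,\mathbf 1[\bar z\in\cdot\,]]$, and restore the mean. We obtain a polynomial $P$ of degree at most $2m+1$ such that

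$$\mathbb E[g\,\psi(z)]\longrightarrow\int(1-P)\psi\,d\Gamma$$

for every bounded continuous $\psi$.

*The limit lies below $f$.* We have $g\ge1-f(z)$, and $z$ converges in law to $\Gamma$ by the central limit theorem. Testing against $\psi\ge0$ gives $P\le f$ almost everywhere. For both kinds of $f$, this implies $P\le f$ everywhere. A non-constant polynomial that is bounded above has even degree, so $\deg P\le2m$. Finally, $\psi=1$ gives $\mathbb Eq\to\int P\,d\Gamma\le\Lambda_m(f;\Gamma)$. $\square$

### 3.3 Damped certificates

In the other direction, spare moment order can be used to damp large pre-activations. This reduces the number of samples needed for uniform concentration.

**Lemma 3 (Damping).** *Let the samples be independent and identically distributed, with uniform binary inputs. Fix $m\ge1$, $r_0$ and $C_0$. Suppose that, for every $(x,y)$, the function $\theta\mapsto P_\theta(x,y)$ has degree at most $r_0$, is at most the loss on $(x,y)$, and satisfies $|P_\theta|\le C_0(1+|z|)^{2m}$.*

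*If $r\ge r_0$ and $N\gg dD^{m-1}$, then*

$$p_r\ge\min_\theta\mathbb E_{x,y}P_\theta-o(1).$$

**Proof.** Let $H_0\le\sqrt d$ tend to infinity. Let $j$ be the largest odd integer with

$$r_0+2mB(j-1)\le r,\qquad j\le\sqrt d/H_0,$$

and put $H=\rho\sqrt d/j$. Then $H\to\infty$ and $H=O(\max\{\sqrt d/r,H_0\})$. We choose $H_0$ to grow slowly enough that $N\gg dH^{2m-2}$.

Define

$$\psi(z)=K_j\big(|z|/(\rho\sqrt d)\big)^m,\qquad q_\theta=\psi(z)P_\theta.$$

Since $K_j$ is even, $q_\theta$ has degree at most $r$ in the code bits. As $|z|\le\rho\sqrt d$, the bounds (4) give

$$0\le\psi\le\min\{1,H/|z|\}^{2m},\qquad 1-\psi\le m|z|^2/H^2.$$

The loss is nonnegative, so $q_\theta$ is still at most the loss. Moreover,

$$|q_\theta|\le C_0(1+\min\{|z|,H\})^{2m}\le CH^{2m-2}(1+|z|^2). \tag{5}$$

For fixed $\theta$, the Rademacher sum $z$ satisfies $\mathbb Ee^{c_0|z|^2}\le2$, with $c_0>0$ independent of $\theta$ and $d$. Hence $\mathbb Eq_\theta=\mathbb EP_\theta+O(H^{-2})$ uniformly in $\theta$.

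Put $\lambda=\delta H^{2-2m}$. By (5), there is a constant $C_1$ such that $\mathbb E[q_\theta^2e^{\lambda|q_\theta|}]\le C_1$ for all sufficiently small $\delta>0$. Therefore

$$\mathbb Ee^{-\lambda q_\theta}\le\exp(-\lambda\mathbb Eq_\theta+C_1\lambda^2).$$

Given $\varepsilon>0$, take also $\delta\le\varepsilon/(2C_1)$. The sample average of $q_\theta$ then falls below $\mathbb Eq_\theta-\varepsilon$ with probability at most $e^{-N\lambda\varepsilon/2}$. There are at most $2^{B(d+1)}$ codes, and $N\lambda\gg d$. A union bound and Lemma 1 finish the proof. $\square$

## 4 Conclusion

For the fixed-width random models studied here, the sample size caps the useful order of DLBO. Below the scale $\sqrt d$, additional locality helps mainly by reducing the number of samples needed to reach the next step. For the perceptron with polynomially many random samples, $N\ge d^3$, a vanishing gap needs order $d^{1/2-o(1)}$ and exactness needs order $d$.

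Two limits of the analysis should be noted. For polynomially growing $r\le\sqrt d$, we locate step $m$ only between $N=D^m$ and $N=r^2D^m$. Also, our results concern the certified lower bound, and do not limit the accuracy of networks obtained by heuristic rounding.

# Supplementary Information

## S1 Extended Related Work

### S1.1 Decomposition hierarchies

DLBO is an instance of the monomial Lagrangian hierarchy of Cifuentes, Dey and Xu [2]. They prove exactness at the last level and multiplicative guarantees for packing and covering problems. Angulo and Dey [3] use threshold degree to construct instances that need exponentially many consistency constraints. Dey, Molinaro and Xu [4] analyze ordinary dual decomposition on random packing programs. We know of no earlier determination of the higher-order bounds on random training problems.

### S1.2 Bounded independence and polynomial approximation

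The closest analytic precedent is due to Benjamini, Gurel-Gurevich and Peled [6]. For even $r<d$, they show that the largest bias of majority under $r$-wise independence lies between $c/\sqrt{r\log r}$ and $C/\sqrt r$. Their tools include linear programming duality, the classical moment problem and the parity example at order $d-1$.

By symmetry, their problem is DLBO on the dataset containing every labelled pattern once. It corresponds to the regime $\kappa\asymp r$ of Theorem 1, for which we claim no priority. Our contribution is the dependence on a finite sample size.

Combining a bounded approximation of the sign function with a tail estimate, as in Section S2.2, follows [7]. The smoothing in Lemma S3 follows [8]. Coefficient bounds such as (3) are standard in the study of Fourier growth [9]. Families of low-degree polynomials with a bounded sum also occur in Kretschmer's analysis of Fourier sampling [10].

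### S1.3 Certification on random data

Certifying a loss through empirical moments and one-sided polynomials is the method of testable learning [11,12]. Corollary 1 uses that method. The new point is that DLBO cannot asymptotically improve on it in the regime of (2).

Our sufficient sample size $d(d/r^2)^{m-1}$ has the same form as the threshold for refuting random $2m$-XOR with sum-of-squares degree $r^2$ [13,14]. Sum-of-squares lower bounds do not transfer directly to DLBO, whose local problems are solved over exact integer hulls.

## S2 Proof of the Gap Law

In this section $w$ is uniform on $\{\pm1\}^d$, $z=d^{-1/2}\sum_iw_i$ and $M=\mathbf 1[z<0]$. All constants are absolute. Put

$$a=\frac{r^2}d,\qquad \sigma=2+\frac{\log N}a,\qquad b=\frac{\log N}{\log\sigma}.$$

Then $\kappa=1+\min\{r,a+b\}$ and $\sigma^b=N$.

### S2.1 Every bounded minorant has a deficit

**Lemma S1.** *If $\deg q\le r<d$, $q\le M$ and $|q|\le N$, then $\mathbb E(M-q)\ge c/\sqrt\kappa$.*

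**Proof.** Let $\delta=\mathbb E(M-q)$. We may assume $\delta\le1/2$, so that $\mathbb E|q|\le1$. For a function $f$ on the cube, let

$$F_f(\zeta)=\mathbb E\Big[f\prod_i(1+\zeta w_i)\Big].$$

Then $\deg F_q\le r$ and $|F_q|\le N$ on $[-1,1]$. For real $t$,

$$|F_f(\mathrm it)|\le(1+t^2)^{d/2}\,\mathbb E|f|. \tag{S1}$$

On $[-1,1]$, $F_M$ is a binomial tail probability. Differentiating it gives

$$F_M'(\zeta)=-\beta_d(1-\zeta^2)^{(d-1)/2},\qquad \beta_d=\frac d{2^d}\binom{d-1}{(d-1)/2}\ge\frac{\sqrt d}3.$$

For $t\ge\sqrt{2/d}$, taking imaginary parts yields

$$
|F_M(\mathrm it)|\ge\beta_d\int_0^t\frac vt(1+v^2)^{(d-1)/2}dv
=\beta_d\frac{(1+t^2)^{(d+1)/2}-1}{(d+1)t}
\ge\frac{(1+t^2)^{(d+1)/2}}{12t\sqrt d}.
$$

Applying (S1) to $M-q\ge0$, we obtain

$$\delta\ge\frac{\sqrt{1+t^2}}{12t\sqrt d}-\frac{|F_q(\mathrm it)|}{(1+t^2)^{d/2}}. \tag{S2}$$

Since $r<d$, the limit $t\to\infty$ gives $\delta\ge1/(12\sqrt d)$.

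Set $C_0=(12e)^2$ and $k=1+\lceil\min\{r,2C_0(a+b)\}\rceil$. Then $k\ge2$ and $k=O(\kappa)$. If $k>d/36$, we are done. Otherwise put $t=6\sqrt{k/d}\le1$, and let $U$ be the part of $F_q$ of degree at most $k$.

We claim that $|F_q-U|\le1$ on the disc $|\zeta|\le t$. This is trivial if $k\ge r$. If $k<r$, then $k\ge2C_0(a+b)$. Since $\log\sigma\le\sqrt\sigma$ and $\sigma\ge2$,

$$\frac{a+b}a=1+\frac{\sigma-2}{\log\sigma}\ge\frac{\sqrt\sigma}2.$$

Hence $ert/k=\frac12\sqrt{C_0a/k}\le\frac12\sigma^{-1/4}$. By (3) and $k\ge4b$,

$$|F_q-U|\le N\sum_{j>k}(ert/k)^j\le N\sigma^{-k/4}\le1,$$

which proves the claim.

For real $|v|\le t/6$, the claim and (S1) give $|U(\mathrm iv)|\le e^{k/2}+1$. The first bound in (3) then gives

$$|F_q(\mathrm it)|\le(e^{k/2}+1)12^k+1\le3e^{3k}.$$

On the other hand, $(1+t^2)^{d/2}\ge e^{dt^2/4}=e^{9k}$. Thus (S2) yields

$$\delta\ge\frac1{72\sqrt k}-3e^{-6k}\ge\frac1{100\sqrt k}.\qquad\square$$

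### S2.2 A matching minorant

**Lemma S2.** *There is a polynomial $q\le M$ of degree at most $r$ with $|q|\le N^{1/6}$ on the cube and $\mathbb E(M-q)\le C/\sqrt\kappa$.*

**Proof.** *A univariate minorant.* For odd $j$, put

$$\omega(u)=(1-u^2)K_j(u)^2,\qquad I_0=\int_0^1\omega(u)\,du,\qquad I_1=\int_0^1u\,\omega(u)\,du.$$

By (4), $I_0\ge c/j$ and $I_1\ge c/j^2$. Define

$$Q_j(u)=\frac12\int_0^u\omega(v)\Big(\frac v{I_1}-\frac1{I_0}\Big)dv.$$

This polynomial has degree $4j$, with $Q_j(-1)=1$ and $Q_j(0)=Q_j(1)=0$. Let $u_0=I_1/I_0\in(0,1)$. Then $Q_j$ increases on $(-\infty,-1]$, decreases on $[-1,u_0]$, increases on $[u_0,1]$ and decreases on $[1,\infty)$. Therefore $Q_j(u)\le\mathbf 1[u<0]$ on all of $\mathbb R$.

For $|u|\le1$ we have $|Q_j(u)|\le1$. Integrating from $u$ to the nearer endpoint and using (4) gives

$$
\mathbf 1[u<0]-Q_j(u)\le\frac12\int_{|u|}^1\omega(v)\Big(\frac v{I_1}+\frac1{I_0}\Big)dv\le\frac C{1+j^2u^2}. \tag{S3}
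$$

The atoms of $z$ lie at odd multiples of $d^{-1/2}$ and have mass at most $d^{-1/2}$. Comparison with an integral gives

$$\mathbb E(1+\lambda^2z^2)^{-1}\le\pi/\lambda\qquad(\lambda>0). \tag{S4}$$

*First construction.* If $a\le16$, take $q=0$. Otherwise take $q=Q_j(z/\sqrt d)$, where $j$ is the largest odd integer at most $r/4$. In both cases $|q|\le1$, and (S3)–(S4) give

$$\mathbb E(M-q)\le C/\sqrt{1+a}.$$

If the interval $[a,\min\{r,b\}/108]$ contains no odd integer, then $\kappa=O(1+a)$ and this construction suffices.

*Second construction.* Otherwise let $j$ be the largest odd integer in that interval, so that $\kappa=O(j)$. Let $k$ be the largest odd integer at most $r/(8j)$. Put $R=8\sqrt j$ and $H=\sqrt d/k$. Since $k\ge r/(24j)$,

$$1\le\sqrt{j/a}\le H/R\le3\sqrt{j/a}.$$

Define

$$\phi(z)=\frac1R\int_0^zK_k(v/\sqrt d)\,dv,\qquad q=Q_j(\phi(z)).$$

The degree of $q$ is at most $8jk\le r$. The polynomial $\phi$ preserves signs, so $q\le M$. For $|z|\le\sqrt d$, (4) gives

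$$\tfrac23\min\{|z|,H\}\le R|\phi(z)|\le\min\{|z|,2H\}.$$

We have $j\le b/108\le\log N$, and hence $j/a\le\sigma$. By (3),

$$|q|\le(4H/R)^{4j}\le(144j/a)^{2j}\le\sigma^{18j}\le\sigma^{b/6}=N^{1/6}.$$

By (S3)–(S4), the region $|z|\le R$ contributes $O(R/j)=O(j^{-1/2})$ to $\mathbb E(M-q)$. On $|z|>R$, (3) gives $M-q\le2(2z/R)^{4j}$. Since $\mathbb Ez^{4j}\le(4j)^{2j}$, this region contributes at most $2\cdot4^{-2j}$. The total is $O(\kappa^{-1/2})$. $\square$

### S2.3 Proof of Theorem 1

Take an optimal family from Lemma 1. The substitution $w_i\mapsto y_sx_{s,i}w_i$ turns $q_s$ into a polynomial covered by Lemma S1. Averaging over uniform $w$ gives

$$p_r\le\frac1N\sum_s\mathbb Eq_s\le\frac12-\frac c{\sqrt\kappa},$$

which is part 1.

For part 2, note that $\kappa\le d$. Averaging over $w$ shows that $p^\star\le1/2$ always. Hoeffding's inequality and a union bound over the $2^d$ weight vectors give

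$$p^\star\ge\tfrac12-\sqrt{d/N}\ge\tfrac12-1/d$$

with probability at least $1-e^{-d}$. Together with part 1, this proves the lower bound on the gap for large $d$, after decreasing $c$.

For the upper bound, take $q$ from Lemma S2 and set $q_s(w)=q\big((y_sx_{s,i}w_i)_i\big)$. For fixed $w$, these are independent, have mean $\mathbb Eq$ and are bounded by $N^{1/6}$. The same concentration argument and Lemma 1 give

$$p_r\ge\mathbb Eq-2N^{1/6}\sqrt{d/N}\ge\frac12-\frac C{\sqrt\kappa}-\frac2{\sqrt d}$$

with probability at least $1-e^{-d}$. $\square$

## S3 Proofs for the Perceptron Staircase

### S3.1 The Gaussian moment problem

Let $f(z)=\mathbf 1[z<0]$ and $\Gamma=\mathcal N(0,1)$. We verify the following case of the classical Chebyshev–Markov–Stieltjes inequalities:

$$\Lambda_{2J}(f;\Gamma)=\Lambda_{2J+1}(f;\Gamma)=v_J. \tag{S5}$$

Let $t_{-J}<\dots<t_0=0<\dots<t_J$ be the zeros of the monic Hermite polynomial $\mathrm{He}_{2J+1}$. Gaussian quadrature at these nodes is exact through degree $4J+1$ [15, Section 3.4]. Its weights are

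$$\lambda_i=\frac{(2J+1)!}{\big((2J+1)\mathrm{He}_{2J}(t_i)\big)^2}.$$

They are symmetric, and $\lambda_0=(2J)!!/(2J+1)!!$. Hence $\sum_{i<0}\lambda_i=v_J$.

Suppose $P\le f$ has degree at most $4J+2$. Its coefficient $c$ of $z^{4J+2}$ is nonpositive, so

$$\int P\,d\Gamma\le\int(P-c\,\mathrm{He}_{2J+1}^2)\,d\Gamma=\sum_i\lambda_iP(t_i)\le v_J.$$

For $J=0$, the zero polynomial attains this value. For $J\ge1$, let $P_J$ be the polynomial of degree at most $4J$ with $P_J(t_i)=f(t_i)$ for all $i$ and $P_J'(t_i)=0$ for $i\ne0$.

Rolle's theorem gives a further zero of $P_J'$ in each gap between consecutive nodes except $(t_{-1},0)$. This accounts for $4J-1$ zeros, so they are simple and there are no others. Since $P_J$ decreases on $[t_{-1},0]$, its local maxima are exactly the nonzero nodes. It follows that $P_J\le f$, and quadrature gives $\int P_J\,d\Gamma=v_J$. This proves (S5).

### S3.2 Proof of Theorem 2

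For part 1, take an optimal family from Lemma 1. The value $p_r$ is at most the largest mean of a $q_s$ under uniform weights. After the sign change of Section S2.3, Lemma 2 applies to this polynomial with $m=2J+1$. Now use (S5). The argument covers every sequence of datasets, so the bound is uniform.

For part 2, apply Lemma 3 to $P_\theta=P_J(yz)$, with $m=2J$ and $r_0=4J$. Its mean does not depend on the weights and tends to $v_J$.

For (2), pass to a subsequence on which $J=\min\{\lfloor r/4\rfloor,\lfloor\gamma/2\rfloor\}$ is constant. Since $D=d^{1-o(1)}$, part 1 applies. If $J\ge1$, then $\gamma>2J$ and part 2 applies. If $J=0$, use $p_r\ge0$. Finally, $p^\star\to1/2$ by Hoeffding's inequality and a union bound, because $N\gg d$. $\square$

### S3.3 Proof of Corollary 1

Fix $w$, and put $z(u)=w\cdot u/\sqrt d$ for $u\in\{\pm1\}^d$. For $k\le2J$ we can write $z(u)^k=c_k^\top\chi(u)$. By Parseval's identity, $|c_k|^2=\mathbb Ez^{2k}\le(4J)^{2J}$.

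For $k,l\le2J$, the mean of $z^{k+l}$ over the points $u=y_sx_s$ differs from its uniform mean by $c_k^\top(\mathbf M-\mathbf I)c_l$. Since $P_J\le f$, the stated inequality follows. Here $v_{J,d}=\mathbb EP_J(z)$, and $C_J$ is $(4J)^{2J}$ times the sum of the absolute coefficients of $P_J$.

On random data, the matrices $\chi\chi^\top$ are independent and positive semidefinite, with mean $\mathbf I$. Their norm equals their dimension $L=O(d^{2J})$. The matrix Chernoff inequality [16, Theorem 1.1] gives

$$\Pr\big[\|\mathbf M-\mathbf I\|_{\rm op}\ge\varepsilon\big]\le2L\,e^{-\varepsilon^2N/(3L)}\qquad(0<\varepsilon<1).$$

This tends to zero when $N\gg d^{2J}\log d$. $\square$

## S4 Proofs for Fixed-Width Networks

### S4.1 Regularity of the limiting problem

**Lemma S3.** *Let $f:\mathbb R^h\to[0,1]$ be $L$-Lipschitz, and let $m\ge1$. Then $\Lambda_m(f;\Gamma_{\pi,\xi})$ is continuous in $(\pi,\xi)$. It differs from $\int f\,d\Gamma_{\pi,\xi}$ by at most $C/\sqrt m$, where $C$ depends only on $L$ and $\mathcal A$.*

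**Proof.** The function is a supremum of continuous functions, so it is lower semicontinuous.

For upper semicontinuity, let $(\pi',\xi')\to(\pi,\xi)$. Write the two Gaussian laws as $\Gamma'=\mathcal N(a',\Sigma')$ and $\Gamma=\mathcal N(a,\Sigma)$. Because $\mathcal A$ is finite, $\pi'\ge(1-\varepsilon)\pi$ entrywise for some $\varepsilon\to0$. Covariance is concave under mixtures, so

$$E:=\Sigma'-(1-\varepsilon)\Sigma\succeq0,\qquad E\to0.$$

Given a polynomial $P\le f$ of degree at most $2m$, define

$$\widetilde P(z)=\mathbb E\,P\big(a'+\sqrt{1-\varepsilon}\,(z-a)+Z\big),\qquad Z\sim\mathcal N(0,E).$$

Then $\int\widetilde P\,d\Gamma=\int P\,d\Gamma'$, and the Lipschitz property gives

$$\widetilde P(z)-L\Big(|a-a'|+\varepsilon(1+|z-a|^2)+\sqrt{\operatorname{tr}E}\Big)\le f(z).$$

The left side has degree at most $2m$. Hence $\Lambda_m(f;\Gamma')\le\Lambda_m(f;\Gamma)+o(1)$.

For the rate, fix a Schwartz probability density whose Fourier transform is supported in the unit ball. Convolve $f$ with this density at scale $1/\lambda$ to obtain $f_\lambda$. Then $|f-f_\lambda|\le C'/\lambda$.

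On every line, $f_\lambda$ is bounded by one and has exponential type at most $\lambda$. Bernstein's inequality for such functions bounds its $k$-th derivative by $\lambda^k$. Let $U$ be the Taylor polynomial of $f_\lambda$ at $a$ of degree $2m-1$, and put

$$\Delta(z)=\frac{C'}\lambda+\frac{(\lambda|z-a|)^{2m}}{(2m)!}.$$

Then $f-2\Delta\le U-\Delta\le f$, and $U-\Delta$ has degree at most $2m$. Since $\int|z-a|^{2m}d\Gamma\le(2m\operatorname{tr}\Sigma)^m$,

$$\int\Delta\,d\Gamma\le\frac{C'}\lambda+\Big(\frac{e^2\lambda^2\operatorname{tr}\Sigma}{2m}\Big)^m.$$

We have $\operatorname{tr}\Sigma\le\rho^2$, so the choice $\lambda=\sqrt m/(e\rho)$ finishes the proof. $\square$

### S4.2 Proof of Theorem 3

*A limit used below.* Let $\widehat\pi(\theta)$ be the profile formed by the empirical distributions of the columns in the sets $I_b$. For fixed $\theta$ and uniform $x$,

$$
\operatorname{Cov}(\xi_b,z)=\frac{|I_b|}d\,\mathbb E_{\widehat\pi_b}w,\qquad
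\operatorname{Cov}(z)=\sum_b\frac{|I_b|}d\,\mathbb E_{\widehat\pi_b}ww^\top.
$$

Suppose $\widehat\pi(\theta)\to\pi$. By the multivariate central limit theorem, $(\xi,z)$ converges to the law in which the $\xi_b\sim\mathcal N(0,\alpha_b)$ are independent and $z\sim\Gamma_{\pi,\xi}$ given $\xi$. All moments of $z$ are uniformly bounded, and $T$ is continuous almost everywhere. Therefore

$$\mathbb E_{x,y}F(z,\xi,y)\longrightarrow\mathbb E_{\xi,y}\int F(z,\xi,y)\,d\Gamma_{\pi,\xi}(z) \tag{S6}$$

for every continuous $F$ whose absolute value is bounded by a polynomial in $|z|$.

*Part 1.* Fix $\varepsilon>0$. By Lemma S3, we can choose $(\vartheta,\pi)$ with objective at most $V_m+\varepsilon$ and with every $\pi_b$ of full support. Write

$$g(\xi,y)=\Lambda_m(\ell(\cdot,\vartheta,y);\Gamma_{\pi,\xi}).$$

Let $\nu$ fix $\vartheta$ and draw the columns independently, with $w_i\sim\pi_b$ for $i\in I_b$. Use one codeword for each value. Under $\nu$, the pre-activation of sample $s$ has mean $\sum_b\xi_{s,b}\bar w_b$ and covariance tending to $\Sigma_\pi$.

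Take an optimal family from Lemma 1. For each fixed $R$,

$$\mathbb E_\nu q_s\le g(\xi_s,y_s)+o(1),$$

uniformly over all datasets and all samples with $|\xi_s|\le R$. Otherwise there would be a violating sequence with $y_s$ constant and $\xi_s$ convergent, contradicting Lemma 2 and the continuity of $g$. Consequently,

$$p_r\le\frac1N\sum_s\big(g(\xi_s,y_s)+\mathbf 1[|\xi_s|>R]\big)+o(1).$$

The summands are bounded and independent, and $\mathbb E|\xi_s|^2=1$. By (S6) and Chebyshev's inequality, the right side is at most $V_m+\varepsilon+R^{-2}+o(1)$. Let $R\to\infty$ and $\varepsilon\to0$.

*Part 2.* Fix $\varepsilon>0$, and put $R=\varepsilon^{-1/2}$. We build a polynomial minorant of the loss that adapts to the profile.

Fix $(\vartheta,y)$ and abbreviate $\Lambda(\pi,\xi)=\Lambda_m(\ell(\cdot,\vartheta,y);\Gamma_{\pi,\xi})$. By Lemma S3, the compact set $\Pi\times\{|\xi|\le R\}$ is covered by finitely many bounded relatively open sets $O_k$. Each has a polynomial $P_k\le\ell(\cdot,\vartheta,y)$ of degree at most $2m$ such that

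$$\int P_k\,d\Gamma_{\pi,\xi}>\Lambda(\pi,\xi)-\varepsilon\quad\text{on }O_k.$$

Choose continuous functions $\phi_k\ge0$ supported in $O_k$, whose sum is at most one everywhere and equals one on the compact set.

Replace $\phi_k(\pi,\xi)$ by its Bernstein polynomial

$$\widetilde\phi_k(\pi,\xi)=\mathbb E\,\phi_k(\pi^{(j)},\xi),$$

where $\pi_b^{(j)}$ is the empirical law of $j$ independent draws from $\pi_b$. These functions are polynomial in $\pi$, nonnegative on $\Pi$, and have sum at most one. They are continuous and compactly supported in $\xi$, and they converge uniformly to $\phi_k$ as $j\to\infty$.

For a large fixed $j$, the function $P=\sum_k\widetilde\phi_kP_k$ therefore satisfies

$$P\le\ell,\qquad\int P\,d\Gamma_{\pi,\xi}\ge\Lambda(\pi,\xi)\,\mathbf 1[|\xi|\le R]-2\varepsilon. \tag{S7}$$

Do this for each $(\vartheta,y)$, and set

$$P_\theta(x,y)=P\big(z;\vartheta,\widehat\pi(\theta),\xi,y\big).$$

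Each coordinate of $z$ and of $\widehat\pi(\theta)$ is a sum of functions of single columns. Thus $P_\theta$ has degree at most a constant $r_0$ in the code bits, and $|P_\theta|\le C_0(1+|z|)^{2m}$.

Every sequence of codes has a subsequence on which $\vartheta$ is constant and $\widehat\pi$ converges. Along it the coefficients of $P$ converge uniformly in $\xi$. Hence (S6) and (S7) give

$$\liminf_{d\to\infty}\min_\theta\mathbb EP_\theta\ge V_m-3\varepsilon.$$

Since $r\to\infty$, Lemma 3 applies. Let $\varepsilon\to0$.

*Part 3.* There are $e^{O(d)}$ codes. For $N\gg d$, Hoeffding's inequality makes the empirical and expected losses uniformly close. Every profile is a limit of empirical profiles, so (S6) and compactness give $p^\star\to V_\infty$.

*Part 4.* The bounds follow from Lemma S3. Suppose $V_m=V_\infty$, and fix any minimizer $(\vartheta,\pi)$ for $V_\infty$. Then $\Lambda_m=\Lambda_\infty$ there for almost every $(\xi,y)$.

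For each such pair, the loss is an $L^1(\Gamma_{\pi,\xi})$ limit of polynomials of degree at most $2m$. These form a finite-dimensional, and hence closed, subspace. So the loss equals a polynomial on the affine support of $\Gamma_{\pi,\xi}$, and being bounded, it is constant there. The loss is therefore almost surely a function of $(\xi,y)$, which proves the strictness claim. $\square$
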